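\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\REAL}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}

\title{Multiclass Categorical Feature Compression Beyond $1-1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vocabulary compression merges the $n$ values of a categorical feature into $m$ values while keeping as much mutual information with the label as possible. Bateni et al.\ gave a $(1-1/e-\eps)$-approximation in $O(n\log n)$ time for binary labels and left the multiclass case open. Exact algorithms of the same speed are now available, but they too require binary labels. We give a deterministic $(1-\eps)$-approximation that runs in $O(n)$ time for every fixed $\eps$ and every fixed number $d$ of labels, with no restriction on $m$ or on how small the probabilities are. For polynomially bounded counts it has a distributed version that takes a constant number of rounds with $n^{\alpha}$ space per machine, for any fixed $\alpha>0$. We also show that $1-1/e$ is the exact point at which the dependence on $d$ becomes doubly exponential. Every smaller ratio is attainable in time $2^{O(d)}n\log n$. Every fixed ratio in $(1-1/e,1)$ is attainable in time $2^{2^{O(d)}}n$, but not in time $2^{2^{o(d)}}\mathrm{poly}(n)$ under the Exponential Time Hypothesis, and it is NP-hard to attain with $O(\log n)$ labels.
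\end{abstract}

\section{Introduction}

A model that reads a categorical feature usually stores a vector of parameters for each value of the feature. When the values identify products, queries or web pages, there are millions of them, and this table can be larger than the rest of the model. A natural remedy is to let values that predict similar labels share one vector.

Bateni, Chen, Esfandiari, Fu, Mirrokni and Rostamizadeh~\cite{bateni} formalize this as follows. Given a feature $X$ with $n$ values and a label $C$, find a function $Z$ of $X$ with $m$ values that maximizes $I(Z;C)$. For binary $C$ they obtain a randomized $(1-1/e-\eps)$-approximation in $O(n\log n)$ time, and a distributed algorithm with the same ratio in $O(\log n)$ rounds. They name the multiclass setting as future work. Today the binary problem can be solved exactly in $O(n\log n)$ time, using the Monge path algorithm of Chi and Lian~\cite{chilian}. Both approaches sort the values by $\Pr[C=0\mid X=x]$ and cut the sorted list into intervals. With three labels there is no such order, and solving each one-versus-rest problem exactly guarantees only a ratio of $1/d$ for $d$ labels. We know of no earlier approximation scheme that is polynomial for all $m$, even when $d=3$.

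Our main result (Theorem~\ref{thm:main}) is a deterministic $(1-\eps)$-approximation for any number of labels that runs in time
\[
2^{(1/\eps)^{O(d)}}\cdot n .
\]
For fixed $d$ and $\eps$, it improves the ratio and the running time of~\cite{bateni} together, and it removes the restriction to binary labels. For polynomially bounded counts it can be distributed with $n^{\alpha}$ space per machine, a constant number of rounds and linear total work (Theorem~\ref{thm:dist}). When $d=2$ we gain over the exact algorithm only in time and rounds, at the price of $\eps$. The main advance is for $d\ge3$.

The doubly exponential factor is unavoidable, and it appears exactly when one passes $1-1/e$. We give a $(1-1/e-\eps)$-approximation whose running time is $2^{O(d)}n\log n$ for fixed $\eps$ (Theorem~\ref{thm:greedy}), and so is polynomial for $d=O(\log n)$. In contrast, every ratio above $1-1/e$ is NP-hard for $d=O(\log n)$, and requires doubly exponential dependence on $d$ under the Exponential Time Hypothesis (Theorem~\ref{thm:hard}).

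The difficulty is that the optimum can be an arbitrarily small fraction of $I(X;C)$~\cite{bhatt}. The values of $X$ may be spread over many scales of informativeness, and we cannot afford a small relative error on each value. The scales also interact, because a cluster tuned to a rare label at one scale can earn information at all higher scales. Our main technical step shows that, when a cluster center is viewed from a given scale, its small coordinates can be erased at a total cost of $\eps$ times \emph{the optimum}. Only $(1/\eps)^{O(d)}$ centers then remain at each scale. They form a forest of bounded width, over which we can optimize quickly.

{\bf\noindent Organization.} Related work and notation complete this section. Section~\ref{sec:alg} builds the forest, derives three algorithms from it, and proves the lower bound. Section~\ref{sec:concl} lists what remains open. All lemmas are proved in the supplement.

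\subsection{Related Work}

{\bf Binary Labels:}
Kurkoski and Yagi~\cite{ky} solve the binary problem by dynamic programming, and Iwata and Ozawa~\cite{iwata} reduce the time to $O(mn)$ after sorting. The problem is a shortest $m$-link path problem in a graph with Monge weights~\cite{iwata,gronlund}. The search for a strongly polynomial near-linear algorithm for such paths began with~\cite{ast} and ended with the $O(n\log n)$ bound of~\cite{chilian}.

{\bf Quantization of Non-Binary Channels:}
Optimal clusters can be taken to be convex regions of the simplex~\cite{burshtein}, but searching over such regions takes time exponential in $m$. Kartowsky and Tal~\cite{kt} achieve an additive loss of $O(m^{-2/(d-1)})$ for fixed $d$. Bhatt, Nazer, Ordentlich and Polyanskiy~\cite{bhatt} show that on the order of $\log^{d-1}(d/I(X;C))$ values preserve most of $I(X;C)$. These bounds give a ratio near $1$ only when $m$ is large in terms of $1/I(X;C)$. We borrow from~\cite{bhatt} the ideas of keeping the $m-1$ best clusters and of grouping values by thresholds on their divergence (Lemma~\ref{lem:budget}).

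{\bf Feature Clustering:}
The method of Dhillon, Mallela and Kumar~\cite{dmk} handles any number of labels and finds a local optimum. Guarantees are known for two complementary minimization problems. The loss $I(X;C)-I(Z;C)$ has an $O(\log n)$-approximation for uniform $X$~\cite{cm}, and an approximation scheme for fixed $m$ when probabilities are bounded away from zero~\cite{abs}. The conditional entropy $H(C\mid Z)$ has an $O(\log^2\min\{m,d\})$-approximation~\cite{clm} and is APX-hard~\cite{cl}. Both quantities can be far larger than the optimal $I(Z;C)$, so these ratios do not transfer to our objective.

{\bf Tools:}
We use the variational formula for divergence of~\cite{nwj}, which is a form of the center-based view of Bregman clustering~\cite{banerjee}. We also use the greedy bound of~\cite{nwf} and list trimming in the style of~\cite{ik}. The lower bound starts from Feige's coverage instances~\cite{feige}. Making their intersections small by copying sets, so that a cluster can profit from only one set, is an idea that Cohen-Addad, Karthik and Lee~\cite{ckl} used for min-sum clustering. We use a deterministic version of it. Transferring hardness from squared distances to divergences by a local quadratic approximation appears in~\cite{abscholz}.

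\subsection{Notation}

Let $X\in\{1,\dots,n\}$ and $C\in\{1,\dots,d\}$, with $d\ge2$ and $2\le m<n$. We identify a function $Z$ of $X$ with a partition of $\{1,\dots,n\}$ into classes. We write $\OPT$ for the maximum of $I(Z;C)$, in nats, over partitions with at most $m$ classes. Throughout, $0<\eps\le1/10$.

Put $w_x=\Pr[X=x]$ and $\pi_c=\Pr[C=c]$. We may assume that these are all positive. Define $v_x\in\REAL^d$ by $v_{x,c}=\Pr[C=c\mid X=x]-\pi_c$. For a nonempty set $A$ of values, let $w_A=\sum_{x\in A}w_x$ and $v_A=\sum_{x\in A}w_xv_x/w_A$. Define
\[
\varphi(t)=(1+t)\ln(1+t)-t,\qquad f_c(y)=\pi_c\,\varphi(y/\pi_c),\qquad f(v)=\sum_c f_c(v_c).
\]
Each $f_c$ is nonnegative and grows as $y$ moves away from $0$ in either direction. Since the coordinates of $v_A$ sum to zero, $f(v_A)$ is the KL divergence of $\pi+v_A$ from $\pi$, and
\begin{equation}\label{eq:I}
I(Z;C)=\sum_{A\text{ a class of }Z}w_Af(v_A).
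\end{equation}

The input is an $n\times d$ table of integer counts with total $U$. Every rational distribution has this form. We charge unit cost for arithmetic, comparisons, $\exp$, $\ln$, and rounding a logarithm to an integer. We assume $\log U=n^{O(1)}$. This is used for just one radix sort: for arbitrary real inputs, Theorems~\ref{thm:main} and~\ref{thm:greedy} hold with an additional $O(n\log n)$ time.

\section{Algorithm and Analysis}\label{sec:alg}

We begin by rewriting the objective in terms of cluster centers. We then discretize the centers into a forest and optimize over it. Last, we show that the resulting dependence on $d$ is necessary.

\subsection{Objective Transformation}

A \emph{center} is any vector $\theta\in\REAL^d$. Let $\psi(t)=e^t-1-t$ and $\Psi(\theta)=\sum_c\pi_c\psi(\theta_c)$. The \emph{score} of $\theta$ at the value $x$ is
\[
g_x(\theta)=\ip{\theta}{v_x}-\Psi(\theta).
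\]
The concave function $t\mapsto ty-\pi_c\psi(t)$ has supremum $f_c(y)$, attained at $t=\ln(1+y/\pi_c)$, or in the limit if $y=-\pi_c$. Hence
\begin{equation}\label{eq:fenchel}
\ip{\theta}{v_A}\le f(v_A)+\Psi(\theta),
\qquad\text{equivalently}\qquad
\sum_{x\in A}w_xg_x(\theta)\le w_Af(v_A).
\end{equation}
In particular, if $\theta(x)$ is constant on each class of $Z$, then
\begin{equation}\label{eq:lower}
I(Z;C)\ge\sum_xw_xg_x(\theta(x)).
\end{equation}
The first lemma lets us charge errors to $\OPT$ instead of $I(X;C)$.

\begin{lemma}\label{lem:budget}
Let $k\ge1$ be an integer and let $Y$ be any set of values.
\begin{enumerate}
\item[(a)] Every family of at most $km$ disjoint nonempty sets $A$ satisfies $\sum_Aw_Af(v_A)\le2k\,\OPT$.
\item[(b)] If $\xi:Y\to\REAL^d$ takes at most $km$ values, then $\sum_{x\in Y}w_xg_x(\xi(x))\le2k\,\OPT$.
\item[(c)] If $\sigma:Y\to[0,\infty)$ takes at most $km$ values and $\sigma(x)\le f(v_x)$ on $Y$, then $\sum_{x\in Y}w_x\sigma(x)\le4kd^2\,\OPT$.
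\end{enumerate}
\end{lemma}

Next we fix the lowest scale that we need to resolve. Let
\[
\Delta_c=\sum_xw_x|v_{x,c}|,\qquad \gamma=\max_c\frac{\Delta_c^2}{8\pi_c}.
\]
If $\gamma=0$, then $X$ and $C$ are independent and every partition is optimal. So assume $\gamma>0$.

\begin{lemma}\label{lem:gamma}
We have $\gamma\le\OPT$. Moreover, every partition has a class $A$ with $f(v_A)\le8d^2\gamma$.
\end{lemma}

The \emph{level} of a value $x$ is the integer
\[
j(x)=\big\lfloor\log_2\max\{f(v_x),\gamma\}\big\rfloor .
\]
To measure the size of a center, we use the even convex function $\kappa(t)=(e^{|t|/2}-1)^2$ and set
\[
K(\theta)=\sum_c\pi_c\kappa(\theta_c),\qquad H(\theta)=\sum_c\pi_c(e^{\theta_c/2}-1)^2 .
\]

\begin{lemma}\label{lem:elem}
For every $\theta$ we have $H(\theta)=\Psi(\theta)-2\Psi(\theta/2)$ and $\Psi(\theta)\le2K(\theta)$. If $\theta\in[\ln\eps,\infty)^d$, then also $K(\theta)\le H(\theta)/\eps$.
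\end{lemma}

Let $J=\lceil\log_2(70d^2/\eps)\rceil$. There is a near-optimal solution in which no value uses a center that lies more than $J$ levels above it.

\begin{lemma}\label{lem:stable}
There are a partition $\cP$ with at most $m$ classes and centers $\theta^A\in[\ln\eps,\infty)^d$, for $A\in\cP$, such that
\begin{enumerate}
\item[(a)] $\sum_{A\in\cP}\sum_{x\in A}w_xg_x(\theta^A)\ge(1-2\eps)\OPT$;
\item[(b)] $H(\theta^A)\le f(v_A)$ for all $A\in\cP$;
\item[(c)] $H(\theta^A)<2^{j(x)+J}$ whenever $x\in A\in\cP$.
\end{enumerate}
\end{lemma}

\subsection{A Forest of Bounded Width}

For $\sigma>0$ let $\beta_c(\sigma)=2\ln(1+\sqrt{\sigma/\pi_c})$. This is the positive solution of $\pi_c\kappa(\beta)=\sigma$, and it increases with $\sigma$. For an integer $i$, let $a_c(i)$ be the largest power of two (with an integer exponent of either sign) that is at most $\eps\beta_c(2^i/d)$. With $R=6d/\eps^2$, define the grid
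\[
\cG_i=\big\{(k_1a_1(i),\dots,k_da_d(i)):\ k\in\mathbb Z^d,\ \|k\|_1\le R\big\}.
\]

\begin{lemma}\label{lem:round}
For each $A\in\cP$ there are an integer $i_A\le\min_{x\in A}j(x)+J$ and a center $\hat\theta^A\in\cG_{i_A}$ such that
$\sum_{A\in\cP}\sum_{x\in A}w_xg_x(\hat\theta^A)\ge(1-5\eps)\OPT$.
\end{lemma}

A value may still use a center from any number of levels below it. To handle this, let $\delta=\eps/(35d^3)$ and define the \emph{pruning map} $\rho_j:\REAL^d\to\REAL^d$ by
\[
(\rho_j\theta)_c=\begin{cases}0&\text{if }|\theta_c|\le\delta\beta_c(2^j),\\ \theta_c&\text{otherwise.}\end{cases}
\]
The thresholds increase with $j$, so
\begin{equation}\label{eq:nest}
\rho_{j'}\rho_j=\rho_{j'}\qquad\text{for }j\le j'.
\end{equation}
The next lemma is the key step. The idea is that a pruned coordinate is still cheap after being multiplied by $1/\delta$. If such coordinates contributed much to the scores, their amplified copies would earn more than Lemma~\ref{lem:budget} allows.

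\begin{lemma}[Pruning]\label{lem:prune}
For every assignment of centers $x\mapsto\theta(x)$ that takes at most $2m$ values,
\[
\sum_xw_x\,\big|g_x(\theta(x))-g_x(\rho_{j(x)}\theta(x))\big|\le\eps\,\OPT .
\]
\end{lemma}

Let $\Theta_j=\bigcup_{i\le j+J}\rho_j(\cG_i)$. This set contains $0$, and it is small even though the union is infinite.

\begin{lemma}\label{lem:width}
There is a number $B=(1/\eps)^{O(d)}$, with $B\ge d/\eps$, such that every $\Theta_j$ has at most $B$ elements and can be listed in time $B^{O(1)}$.
\end{lemma}

Let $j_1<\dots<j_N$ be the levels that occur, and let $X_r=\{x:j(x)=j_r\}$. Layer $r$ of our forest consists of the nodes $(r,u)$ with $u\in\Theta_{j_r}$. For $r<N$, the parent of $(r,u)$ is $(r+1,\rho_{j_{r+1}}u)$, which is a node by~\eqref{eq:nest}. For a set $S$ of nodes, let
\[
T_r(S)=\{\rho_{j_r}u:\ (r',u)\in S,\ r'\le r\}.
\]
These are the vectors in layer $r$ that belong to nodes of $S$ or to their ancestors. Define
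\[
G(S)=\sum_{r=1}^N\sum_{x\in X_r}w_x\max_{u\in T_r(S)}g_x(u),
\]
with $\max\emptyset=-\infty$. When $G(S)$ is finite, let $Z_S$ send each $x\in X_r$ to a node $(r',u)\in S$ with $r'\le r$ that maximizes $g_x(\rho_{j_r}u)$.

\begin{theorem}[Forest representation]\label{thm:forest}
Some set $S$ of at most $m$ nodes has $G(S)\ge(1-6\eps)\OPT$. Conversely, every set $S$ of at most $2m$ nodes with finite $G(S)$ satisfies $I(Z_S;C)\ge G(S)-\eps\,\OPT$. The forest, and $Z_S$ for a given $S$, can be computed in time $B^{O(1)}n$.
\end{theorem}

\begin{proof}
For each $A\in\cP$, let $r$ be the least index with $A\cap X_r\neq\emptyset$, and put $(r,\rho_{j_r}\hat\theta^A)$ into $S$. This is a node because $i_A\le j_r+J$. If $x\in A\cap X_{r'}$, then $r'\ge r$, and $T_{r'}(S)$ contains $\rho_{j(x)}\hat\theta^A$ by~\eqref{eq:nest}. Lemmas~\ref{lem:prune} and~\ref{lem:round} give
\[
G(S)\ge\sum_{A\in\cP}\sum_{x\in A}w_xg_x(\rho_{j(x)}\hat\theta^A)\ge(1-6\eps)\OPT .
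\]

For the converse, let $\theta(x)$ be the vector of the node $Z_S(x)$. Then $G(S)=\sum_xw_xg_x(\rho_{j(x)}\theta(x))$. The claim follows from Lemma~\ref{lem:prune} and~\eqref{eq:lower}.

The levels are computed in $O(nd)$ time. A nonzero $|v_{x,c}|$ is at least $U^{-2}$, so $U^{-6}/8\le\max\{f(v_x),\gamma\}\le\ln U$. The levels are therefore integers of absolute value $O(\log U)$, and radix sort orders them in $O(n)$ time. By Lemma~\ref{lem:width}, each of the $N\le n$ layers and its parent pointers take $B^{O(1)}$ time. To compute $Z_S$, sweep the layers upward, keeping for each element of $T_r(S)$ one node of $S$ that produces it.
\end{proof}

\subsection{Optimization Algorithms}

We now optimize $G$ in two ways, by dynamic programming and greedily. We then distribute the first method.

{\bf Single Machine Algorithm:}
We view the sequence $T_1(S),\dots,T_N(S)$ as a path in a layered \emph{state graph}. Layer $0$ has the single state $\emptyset$. The states of layer $r\ge1$ are the nonempty subsets of $\Theta_{j_r}$ of size at most $m$. A layer thus has at most
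\[
W=\min\{2^B,(B+1)^m\}
\]
states. There is an arc from $T$ in layer $r-1$ to $T'$ in layer $r$ if $\rho_{j_r}(T)\subseteq T'$. Its \emph{cost} is $|T'\setminus\rho_{j_r}(T)|$, and its \emph{profit} is $\sum_{x\in X_r}w_x\max_{u\in T'}g_x(u)$.

A set $S$ of at most $m$ nodes with finite $G(S)$ gives the path $\emptyset,T_1(S),\dots,T_N(S)$, of cost at most $|S|$ and profit $G(S)$. Conversely, a path $T_0,\dots,T_N$ gives the set
\begin{equation}\label{eq:S}
S=\{(r,u):\ 1\le r\le N,\ u\in T_r\setminus\rho_{j_r}(T_{r-1})\}.
\end{equation}
By induction on $r$ we have $T_r(S)=T_r$. So $|S|$ is the cost of the path and $G(S)$ is its profit.

Tracking the cost exactly would multiply the running time by $m$. We instead exceed the budget slightly and repair the excess at the end.

\begin{lemma}\label{lem:path}
Given the state graph, one can find in time $(WB)^{O(1)}N$ a path from layer $0$ to layer $N$ that has cost at most $(1+\eps)m$ and is at least as profitable as every such path of cost at most $m$.
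\end{lemma}

\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE Compute $\gamma$, the levels, the forest and the state graph.
\STATE Find a path by Lemma~\ref{lem:path}, and form $S$ by~\eqref{eq:S}.
\STATE Compute the partition $Z_S$.
\STATE If $Z_S$ has more than $m$ classes, keep the $m-1$ classes with the largest $w_Af(v_A)$ and merge all the others.
\end{algorithmic}
\caption{Multiclass vocabulary compression}\label{alg:main}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
There is a deterministic algorithm that, for all $d$, $m$ and $\eps$, finds a function $Z$ of $X$ with at most $m$ values and $I(Z;C)\ge(1-\eps)\OPT$. Its running time is
\[
\min\big\{2^{(1/\eps)^{O(d)}},\ (1/\eps)^{O(dm)}\big\}\cdot n .
\]
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main}. By Theorem~\ref{thm:forest} and Lemma~\ref{lem:path}, we have $|S|\le(1+\eps)m$ and $G(S)\ge(1-6\eps)\OPT$. Hence $I(Z_S;C)\ge(1-7\eps)\OPT$. If the last step applies, then $\eps m\ge1$. By~\eqref{eq:I}, that step keeps at least a fraction
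\[
\frac{m-1}{(1+\eps)m}\ge\frac{1-\eps}{1+\eps}\ge1-2\eps
\]
of the information. So $I(Z;C)\ge(1-9\eps)\OPT$. All four steps take $(WB)^{O(1)}n$ time, using linear-time selection in the last one. Replacing $\eps$ by $\eps/9$ finishes the proof.
\end{proof}

{\bf Greedy Algorithm:}
Submodularity lets us avoid enumerating subsets of a layer. Reserve one class for the zero center, and define $F(S)=G(S\cup\{(1,0)\})$. Since $g_x(0)=0$, each value $x$ contributes $w_x$ times the maximum of $0$ and one fixed number for each node of $S$ in or below its layer. Thus $F$ is monotone and submodular, with $F(\emptyset)=0$ and $F\ge G$. For such a function, $t$ greedy insertions achieve at least $1-(1-1/m)^t$ times $\max_{|S|\le m}F(S)$~\cite{nwf}.

\begin{theorem}\label{thm:greedy}
There is a deterministic $(1-1/e-\eps)$-approximation algorithm for vocabulary compression with $d$ labels that runs in time $(1/\eps)^{O(d/\eps)}\,n\log n$.
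\end{theorem}

\begin{proof}
If $m\le1/\eps$, apply Theorem~\ref{thm:main}. Otherwise make $m-1$ greedy insertions for $F$, add the node $(1,0)$, and output $Z_S$ for the resulting set $S$. We have $(1-1/m)^{m-1}\le e^{-1+1/m}\le1/e+\eps$. So Theorem~\ref{thm:forest} gives
\[
I(Z_S;C)\ge\big((1-1/e-\eps)(1-6\eps)-\eps\big)\OPT\ge(1-1/e-8\eps)\OPT,
\]
and we rescale $\eps$.

It remains to find the greedy choices quickly. Maintain the current sets $T_r$, which start as $\{0\}$, and give each node the weight
\[
\lambda(r,u)=\sum_{x\in X_r}w_x\max\Big\{0,\ g_x(u)-\max_{u'\in T_r}g_x(u')\Big\}.
\]
The marginal gain of a node is the weight of its path to the root. Keep a balanced binary tree over the layers. For each interval of layers in this tree, store two tables:
\begin{itemize}
\item for each node of the lowest layer, its ancestor in the highest layer and the weight of the path between them;
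\item for each node of the highest layer, the start and weight of a heaviest path that lies in the interval and ends at that node.
\end{itemize}
The tables of an interval are computed from those of its two halves in $O(B)$ time. The tables of the full interval give the next greedy choice.

To insert a node, walk toward the root and add each vector to its set $T_r$, stopping at the first one already present. Each $T_r$ grows at most $B$ times. Each time, we recompute the weights of layer $r$ and update the tree, in time $B^{O(1)}(|X_r|+\log n)$. The total is $B^{O(1)}n\log n$.
\end{proof}

{\bf Distributed Algorithm:}
Here we first shrink the input to a table that can be summed across machines. Let $\eta=\eps^2/d$. Put $x$ and $y$ in the same \emph{cell} if, for every $c$, the numbers $v_{x,c}$ and $v_{y,c}$ are both zero, or have the same sign and the same value of $\lfloor\log_{1+\eta}|\cdot|\rfloor$. Nonzero coordinates have absolute value in $[U^{-2},1]$, so there are at most $M=(O(d\eps^{-2}\log U))^d$ possible cells.

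\begin{lemma}\label{lem:merge}
Some partition into at most $m$ classes, each a union of cells, has $I(Z;C)\ge(1-4\eps)\OPT$.
\end{lemma}

\begin{theorem}\label{thm:dist}
A $(1-\eps)$-approximation can be computed deterministically in time
\[
O(nd)+2^{(1/\eps)^{O(d)}}(\log U)^d .
\]
For fixed $d$ and $\eps$, $U=n^{O(1)}$, and any $\mu$ with $(\log n)^{2d}\le\mu\le n$, it can be computed on $O(n/\mu)$ machines of space $O(\mu)$, in $O(\log n/\log\mu)$ rounds and with $O(n)$ total work.
\end{theorem}

\begin{proof}
Compute $\pi$, and add the counts of each value to the row of its cell in an $M\times d$ table. Apply Theorem~\ref{thm:main} to the nonzero rows, sorting their $O(\log U)$ possible levels by bucket sort. (If there are at most $m$ such rows, keep them all.) Give each value the class of its cell. By Lemma~\ref{lem:merge} the ratio is at least $1-5\eps$, and we rescale $\eps$.

In the distributed setting, each machine holds the counts of any $O(\mu)$ values, and the table has size $O(\sqrt\mu)$. Arrange the machines in a tree of fan-in $\Theta(\sqrt\mu)$, which has depth $O(\log n/\log\mu)$. Sum the label counts up the tree and send $\pi$ down. Then sum the local tables up the tree, solve the small instance at the root, and send the classes of the cells down. Each machine uses $O(\mu)$ space, work and communication.
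\end{proof}

With space $n/m$ per machine, as in~\cite{bateni}, the number of rounds is constant whenever $m\le n^{1-\Omega(1)}$.

\subsection{Hardness Beyond \texorpdfstring{$1-1/e$}{1-1/e}}

We use the following form of Feige's theorem~\cite{feige}. The regularity properties are recorded, for example, in the proof of Theorem~3.1 of~\cite{ckl}.

\begin{quote}
For every $\eps>0$ there are constants $b$ and $L$ with the following property. Consider set systems on $kL$ elements in which every set has $L$ elements and every element lies in $b$ sets. It is NP-hard to distinguish systems in which some $k$ sets partition the elements (the \emph{yes} case) from systems in which any $k$ sets cover at most a $1-1/e+\eps$ fraction of the elements (the \emph{no} case).
\end{quote}

Given such a system, let $q=\lceil b^6/\eps^5\rceil$ and $m=kq$. The feature values are the pairs $(z,a)$, where $z$ is an element and $a$ assigns a number in $\{1,\dots,q\}$ to each of the $b$ sets containing $z$. For a set $P$ of the system and $t\in\{1,\dots,q\}$, define the \emph{block}
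\[
E_{P,t}=\{(z,a):\ z\in P,\ a(P)=t\}.
\]
Every block has size $\ell=Lq^{b-1}$, and there are $n=m\ell$ values. Each value lies in exactly $b$ blocks, and two distinct blocks share at most $\ell/q$ values. For a nonempty set $A$ of values, let
\[
h(A)=\frac1{|A|}\sum_{\text{blocks }E}|A\cap E|^2 .
\]

\begin{lemma}\label{lem:gap}
In the yes case, some partition into $m$ classes has $\sum_Ah(A)\ge n$. In the no case, every partition into at most $m$ classes has $\sum_Ah(A)\le(1-1/e+4\eps)n$.
\end{lemma}

Recall that the Exponential Time Hypothesis (ETH) excludes $2^{o(s)}$-time algorithms for 3-SAT on $s$ variables.

\begin{theorem}\label{thm:hard}
Fix $\alpha>1-1/e$. It is NP-hard to approximate vocabulary compression within ratio $\alpha$, even when $d=O(\log n)$, $U=n^{O(1)}$, and $X$ and $C$ are both uniform. Under ETH, there is a constant $c_\alpha>0$ such that no $\alpha$-approximation runs in time $2^{2^{c_\alpha d}}n^{O(1)}$.
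\end{theorem}

\begin{proof}
Take $\eps$ small, with $1/\eps$ an integer. Let $\zeta=\eps/b^2$ and $D=\lceil2\zeta^{-2}\ln(4nb)\rceil$. We choose a vector $u_E\in\{-1,1\}^D$ for each block $E$, so that $|\ip{u_E}{u_{E'}}|\le\zeta D$ for distinct blocks. There are at most $nb$ blocks. By Hoeffding's inequality, each chosen vector rules out at most a fraction $2e^{-\zeta^2D/2}\le1/(2nb)$ of the cube. So a greedy search succeeds, in time $2^D\mathrm{poly}(n)=\mathrm{poly}(n)$.

Let $y_x=\sum_{E\ni x}u_E$. Write $y_A$ for the average of $y_x$ over $A$, and $\bar y$ for the average over all values. Then $y_A=\sum_E\frac{|A\cap E|}{|A|}u_E$, and these coefficients sum to $b$. Therefore
\begin{equation}\label{eq:embed}
\Big|\frac{\|y_A\|^2}{D}-\frac{h(A)}{|A|}\Big|\le\zeta b^2=\eps .
\end{equation}
Taking $A$ to be the set of all values gives $\|\bar y\|^2/D\le b/m+\eps\le2\eps$. For a partition $Z$, define
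\[
Q(Z)=\sum_A\frac{|A|}{n}\cdot\frac{\|y_A-\bar y\|^2}{D}
=\sum_A\frac{|A|}{n}\cdot\frac{\|y_A\|^2}{D}-\frac{\|\bar y\|^2}{D}.
\]
By~\eqref{eq:embed} and Lemma~\ref{lem:gap}, in the yes case some feasible $Z$ has $Q(Z)\ge1-3\eps$. In the no case every feasible $Z$ has $Q(Z)\le1-1/e+5\eps$.

Let $X$ be uniform and let $\tau=\eps/(2b)$. Use the $d=2D$ labels $(i,\pm)$, for $1\le i\le D$, with
\[
\Pr[C=(i,\pm)\mid X=x]=\frac{1\pm\tau(y_{x,i}-\bar y_i)}{2D}.
\]
Then $C$ is uniform, and the joint probabilities have a common denominator $n^{O(1)}$. For a class $A$, put $t_i=\tau(y_{A,i}-\bar y_i)\in[-\eps,\eps]$. We have
\[
f(v_A)=\frac1D\sum_{i}\frac{\varphi(t_i)+\varphi(-t_i)}2
=\frac1D\sum_i\sum_{p\ge1}\frac{t_i^{2p}}{2p(2p-1)} .
\]
The inner sum lies between $t_i^2/2$ and $(1+\eps)t_i^2/2$. Hence
\[
\tfrac12\tau^2Q(Z)\le I(Z;C)\le(1+\eps)\tfrac12\tau^2Q(Z).
\]
In the yes case, an $\alpha$-approximation therefore returns a partition with $Q(Z)\ge\alpha(1-3\eps)/(1+\eps)$. For small $\eps$ this exceeds $1-1/e+5\eps$, so computing the rational number $Q(Z)$ distinguishes the two cases.

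A 3-SAT formula on $s$ variables is thus reduced to an instance with $n\le s^{p}$ and $d\le p\log_2s$, where $p$ depends only on $\alpha$. With $c_\alpha=1/(2p)$, the stated running time would decide the formula in time $2^{\sqrt s}s^{O(1)}$, contradicting ETH.
\end{proof}

\section{Conclusion}\label{sec:concl}

Vocabulary compression has a linear-time approximation scheme for every fixed number of labels. With logarithmically many labels, $1-1/e$ is the approximation threshold. Our results are theoretical: the constants are large, and we have not run experiments. We leave open whether the information \emph{lost}, $I(X;C)-I(Z;C)$, has an approximation scheme for fixed $d\ge3$ and arbitrary $m$. We also do not know the best dependence on $\eps$ when $d=3$.

\appendix
\section{Supplement}
\subsection{Proof of technical lemmas}

We write $\mathbf e_c$ for the $c$-th unit vector.

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
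(a) Keep the $m-1$ sets with the largest terms, or all sets if there are fewer. Put all remaining values in one more class. This partition is feasible, and by~\eqref{eq:I} its information is at least a fraction $(m-1)/(km)\ge1/(2k)$ of the sum.

(b) Group $Y$ by the value of $\xi$, and apply~\eqref{eq:fenchel} and (a).

(c) For each $x\in Y$, choose a coordinate $c$ with $f_c(v_{x,c})\ge\sigma(x)/d$. Group $Y$ by $\sigma(x)$, by this coordinate, and by whether $v_{x,c}\ge0$. There are at most $2dkm$ groups. Consider a group $A$ with parameters $\sigma$ and $c$. Its numbers $v_{x,c}$ lie on one side of $0$, where $f_c$ is monotone, so their average also satisfies $f_c(v_{A,c})\ge\sigma/d$. By (a),
\[
\sum_{x\in Y}w_x\sigma(x)\le d\sum_Aw_Af(v_A)\le4kd^2\,\OPT .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
Let $c$ attain the maximum in the definition of $\gamma$, and let $A=\{x:v_{x,c}<0\}$. Since $\sum_xw_xv_x=0$, we have $w_Av_{A,c}=-\Delta_c/2$. On $(-1,0]$ we have $\varphi''\ge1$, so $\varphi(t)\ge t^2/2$ on $[-1,0]$. The partition into $A$ and its complement gives
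\[
\OPT\ge w_Af_c(v_{A,c})\ge\frac{\Delta_c^2}{8\pi_cw_A}\ge\gamma .
\]
For any partition,
\[
\sum_Aw_A\sum_c\frac{|v_{A,c}|}{\sqrt{\pi_c}}\le\sum_c\frac{\Delta_c}{\sqrt{\pi_c}}\le d\sqrt{8\gamma}.
\]
So some class has $\sum_c|v_{A,c}|/\sqrt{\pi_c}\le d\sqrt{8\gamma}$. Since $\varphi(t)\le t^2$, this class has $f(v_A)\le\sum_cv_{A,c}^2/\pi_c\le8d^2\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:elem}]
We argue in each coordinate. Expanding gives $\psi(t)-2\psi(t/2)=(e^{t/2}-1)^2$. For $t\ge0$, the power series shows that $\psi(t/2)\le\psi(t)/4$ and $\psi(-t)\le\psi(t)$. Hence $\psi(\pm t)\le2\kappa(t)$. Finally, $(e^{t/2}-1)^2$ equals $\kappa(t)$ for $t\ge0$, and it equals $e^t\kappa(t)\ge\eps\kappa(t)$ for $\ln\eps\le t<0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
For a nonempty set $A$, let $r_c=1+v_{A,c}/\pi_c$ and $\theta^A_c=\ln\max\{r_c,\eps\}$. By concavity in each coordinate, $\theta^A$ maximizes $\sum_{x\in A}w_xg_x(\theta)$ over $[\ln\eps,\infty)^d$. Among the partitions with at most $m$ classes, let $\cP$ maximize $\sum_A\sum_{x\in A}w_xg_x(\theta^A)$.

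(a) Compare $\theta^A_cv_{A,c}-\pi_c\psi(\theta_c^A)$ with $f_c(v_{A,c})=\pi_c(r_c\ln r_c-r_c+1)$. They are equal if $r_c\ge\eps$. If $r_c<\eps\le1/10$, then $f_c(v_{A,c})\ge\pi_c/2$, and the shortfall is
\[
\pi_c\big(r_c\ln(r_c/\eps)+\eps-r_c\big)\le\eps\pi_c\le2\eps f_c(v_{A,c}).
\]
So $\sum_{x\in A}w_xg_x(\theta^A)\ge(1-2\eps)w_Af(v_A)$ for every $A$. An optimal partition therefore satisfies (a), and so does the maximizer $\cP$.

(b) From $\ln(1/\sqrt r)\le1/\sqrt r-1$ we get $r\ln r-r+1\ge(\sqrt r-1)^2$ for $r\ge0$. Replacing $r$ by $\max\{r,\eps\}$ does not increase the right side. Multiply by $\pi_c$ and sum over $c$.

(c) Let $x\in A\in\cP$. Then $g_x(\theta^A)\ge g_x(\theta^{A'})$ for every $A'\in\cP$. Otherwise, moving $x$ to $A'$ and then recomputing the centers would strictly improve $\cP$. By Lemma~\ref{lem:gamma}, choose $A'$ with $f(v_{A'})\le8d^2\gamma$, and write $\theta'=\theta^{A'}$. Part (b) and Lemma~\ref{lem:elem} give $K(\theta')\le8d^2\gamma/\eps$. Every score at $x$ is at most $f(v_x)$, so Lemma~\ref{lem:elem} also gives
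\begin{align*}
g_x(\theta^A)&=2g_x(\theta^A/2)-H(\theta^A)\le2f(v_x)-H(\theta^A),\\
g_x(\theta')&=-g_x(-\theta')-\Psi(\theta')-\Psi(-\theta')\ge-f(v_x)-4K(\theta').
\end{align*}
Therefore
\[
H(\theta^A)\le3f(v_x)+\frac{32d^2\gamma}{\eps}\le\frac{35d^2}{\eps}\max\{f(v_x),\gamma\}<2^{j(x)+J}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Fix $A\in\cP$ and write $\theta=\theta^A$. If $\theta=0$, keep it, since $0$ lies in every grid. Otherwise let $i=i_A=\lfloor\log_2H(\theta)\rfloor$. By Lemma~\ref{lem:stable}, we have $i\le j(x)+J$ for all $x\in A$, and $2^i\le f(v_A)$. Obtain $\hat\theta$ by rounding each $\theta_c$ toward zero to a multiple $k_ca_c(i)$.

Write $\beta_c=\beta_c(2^i/d)$. If $|\theta_c|\ge\beta_c$, convexity gives $|\theta_c|/\beta_c\le\kappa(\theta_c)/\kappa(\beta_c)$. So in all cases $|\theta_c|/\beta_c\le1+d\pi_c\kappa(\theta_c)/2^i$. Since $K(\theta)\le2^{i+1}/\eps$ and $a_c(i)>\eps\beta_c/2$,
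\[
\|k\|_1\le\frac2\eps\sum_c\frac{|\theta_c|}{\beta_c}\le\frac2\eps\Big(d+\frac{2d}\eps\Big)\le R .
\]
Thus $\hat\theta\in\cG_i$.

Let $\xi=(\theta-\hat\theta)/\eps$. Then $|\xi_c|\le\beta_c$, so $\Psi(\xi)\le2K(\xi)\le2\cdot2^i\le2f(v_A)$. Rounding toward zero does not increase $\Psi$. By~\eqref{eq:fenchel},
\[
\sum_{x\in A}w_x\big(g_x(\theta)-g_x(\hat\theta)\big)\le\eps w_A\ip{\xi}{v_A}\le3\eps w_Af(v_A).
\]
These losses sum to at most $3\eps\,\OPT$ over $\cP$. Combine this with Lemma~\ref{lem:stable}(a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Fix $c$, and let $Y=\{x:|\theta_c(x)|\le\delta\beta_c(2^{j(x)})\}$ be the set of values at which coordinate $c$ is pruned. For $x\in Y$ define
\[
t(x)=|\theta_c(x)|/\delta,\qquad \sigma(x)=\pi_c\kappa(t(x)),\qquad \xi(x)=\pm t(x)\,\mathbf e_c,
\]
where the sign is $+$ exactly when $v_{x,c}\ge0$. By the definition of $\beta_c$, we have $\sigma(x)\le2^{j(x)}\le\max\{f(v_x),\gamma\}$. Lemma~\ref{lem:elem} and the convexity of $\kappa$ give
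\begin{align*}
|\theta_c(x)v_{x,c}|&=\delta\big(g_x(\xi(x))+\Psi(\xi(x))\big)\le\delta\big(g_x(\xi(x))+2\sigma(x)\big),\\
\pi_c\psi(\theta_c(x))&\le2\pi_c\kappa(\delta t(x))\le2\delta\sigma(x).
\end{align*}
So pruning coordinate $c$ changes the score at $x$ by at most $\delta\big(g_x(\xi(x))+4\sigma(x)\big)$ in absolute value.

The map $\xi$ takes at most $4m$ values, so $\sum_{x\in Y}w_xg_x(\xi(x))\le8\,\OPT$ by Lemma~\ref{lem:budget}(b). The map $\sigma$ takes at most $2m$ values. In $\sum_{x\in Y}w_x\sigma(x)$, the terms with $\sigma(x)\le\gamma$ contribute at most $\gamma\le\OPT$. The other terms have $\sigma(x)\le f(v_x)$, and they contribute at most $8d^2\,\OPT$ by Lemma~\ref{lem:budget}(c). The total for coordinate $c$ is thus at most
\[
\delta(12+32d^2)\OPT\le35d^2\delta\,\OPT=\eps\,\OPT/d .
\]
Scores are sums over coordinates, so summing over $c$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
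The number of $k\in\mathbb Z^d$ with $\|k\|_1\le R$ is at most
\[
2^d\binom{\lfloor R\rfloor+d}{d}\le\big(2e(1+6/\eps^2)\big)^d .
\]
Fix $j$ and let $b_c=\beta_c(2^j)$. Set $a'_c(i)=a_c(i)$ if $Ra_c(i)>\delta b_c$, and $a_c'(i)=0$ otherwise. In the second case, $\rho_j$ erases coordinate $c$ of every vector in $\cG_i$. Hence $\rho_j(\cG_i)$ depends only on the vector $a'(i)$.

For $i\le j+J$ we have $a_c(i)\le\beta_c(2^{j+J})\le2^{J/2}b_c$, because $\ln(1+\lambda y)\le\lambda\ln(1+y)$ for $\lambda\ge1$. So a nonzero $a_c'(i)$ is a power of two in $(\delta b_c/R,\,2^{J/2}b_c]$. This interval contains $O(\log(d/\eps))$ powers of two. Each coordinate of $a'(i)$ is nondecreasing in $i$, so the whole vector takes only $O(d\log(d/\eps))$ values for $i\le j+J$. Multiplying by the number of choices of $k$ gives $|\Theta_j|=(1/\eps)^{O(d)}$.

The vector $a'(i)$ is zero for all small enough $i$. For a power of two $a$, we have $a_c(i)\ge a$ exactly when $i\ge\log_2(d\pi_c\kappa(a/\eps))$. This formula lists all indices at which $a'(i)$ can change. We enumerate $\rho_j(\cG_i)$ at those indices that are at most $j+J$, add $0$, and remove duplicates.
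\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
For $h=0,\dots,\lceil\log_2N\rceil$, cut the $N$ layers of arcs into consecutive \emph{runs} of $2^h$ layers. The last run may be shorter. For each run we store a list of paths that cross it. For $h=0$ we store all arcs.

For $h\ge1$, let $\eta_h=\eps/(4h^2)$. Form all concatenations of stored paths from the two halves of the run. If there is only one half, reuse its list. Group the resulting paths by their two end states and by $\lfloor\log_{1+\eta_h}(\text{cost})\rfloor$, treating cost zero as a separate value. Keep one most profitable path from each group, represented by pointers to its halves.

By induction on $h$, every path across a run is matched by a stored path that has the same ends, at least the same profit, and cost larger by a factor of at most
\[
\prod_{t=1}^h(1+\eta_t)\le e^{\eps/2}\le1+\eps .
\]
At the top we return the most profitable stored path of cost at most $(1+\eps)m$.

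Costs in a run are integers in $[0,2^hB]$, so its list has $O(W^2h^2(h+\log B)/\eps)$ entries for $h\ge1$. There are at most $3N/2^h$ runs of height $h$. Since $B\ge1/\eps$, the total time is $(WB)^{O(1)}N\sum_{h\ge0}(h+1)^{O(1)}2^{-h}=(WB)^{O(1)}N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Take $\cP$ from Lemma~\ref{lem:stable}, and let $\theta(x)=\theta^A$ for $x\in A$. If $x$ lies in the cell $Y$, then $|v_{Y,c}-v_{x,c}|\le\eta|v_{x,c}|$ for all $c$. Assign each cell $Y$ to a center $\theta^A$ that maximizes $\ip{\theta^A}{v_Y}-\Psi(\theta^A)$. This maximum is at least the value at $\theta(x)$, for every $x\in Y$. So~\eqref{eq:lower} gives
\[
I(Z;C)\ge\sum_xw_xg_x(\theta(x))-\eta\sum_c\sum_xw_x|\theta_c(x)v_{x,c}| .
\]
For fixed $c$, let $\xi(x)=\pm|\theta_c(x)|\mathbf e_c$, with sign $+$ exactly when $v_{x,c}\ge0$. This map takes at most $2m$ values, and $|\theta_c(x)v_{x,c}|\le g_x(\xi(x))+2\pi_c\kappa(\theta_c(x))$. By Lemmas~\ref{lem:budget}(b), \ref{lem:elem} and~\ref{lem:stable}(b), the double sum is at most
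\[
4d\,\OPT+2\sum_{A\in\cP}w_AK(\theta^A)\le(4d+2/\eps)\OPT .
\]
Since $\eta(4d+2/\eps)=4\eps^2+2\eps/d\le2\eps$, the claim follows from Lemma~\ref{lem:stable}(a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
In the yes case, the $kq$ blocks that come from the $k$ chosen sets partition the values. Each block $E$ has $h(E)\ge|E|$, which proves the first claim.

In the no case, we first show that any $m$ or fewer blocks cover at most $(1-1/e+\eps)n$ values. Let $p_P\in[0,1]$ be the fraction of the $q$ blocks $E_{P,t}$ that are chosen. Then $\sum_Pp_P\le k$, and the fraction of values covered is
\[
\frac1{kL}\sum_z\Big(1-\prod_{P\ni z}(1-p_P)\Big).
\]
This expression is nondecreasing in $p$, so we may assume $\sum_Pp_P=k$. It is also convex along any line on which one coordinate increases and another decreases at the same rate. While two coordinates are fractional, we can therefore make one of them integral without decreasing the expression. This is pipage rounding~\cite{pipage}. We end with $k$ sets of the original system, so the fraction is at most $1-1/e+\eps$.

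Next we show that every nonempty $A$ satisfies
\begin{equation}\label{eq:h}
h(A)\le\max_E|A\cap E|+\eps|A|+2\eps\ell .
\end{equation}
Since $\sum_E|A\cap E|=b|A|$, we always have $h(A)\le b\ell$. This proves~\eqref{eq:h} when $|A|\ge b\ell/\eps$. Otherwise, call a block \emph{heavy} if $|A\cap E|>\eps\ell/b$. The other blocks contribute at most $\eps\ell$ to $h(A)$. The number $t$ of heavy blocks is at most $b^2|A|/(\eps\ell)\le b^3/\eps^2$. By inclusion--exclusion,
\[
\sum_{E\text{ heavy}}|A\cap E|\le|A|+t^2\ell/q\le|A|+\eps\ell .
\]
So the heavy blocks contribute at most
\[
\frac{\max_E|A\cap E|}{|A|}\,(|A|+\eps\ell)\le\max_E|A\cap E|+\eps\ell,
\]
which proves~\eqref{eq:h}.

Now sum~\eqref{eq:h} over the at most $m$ classes. The classes are disjoint, so the maxima sum to at most the number of values covered by the maximizing blocks. This is at most $(1-1/e+\eps)n$. The remaining terms sum to at most $\eps n+2\eps m\ell=3\eps n$.
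\end{proof}

\end{document}
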